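\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathfrak{N}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}
\numberwithin{equation}{section}

\title{The Price of One-for-All Adaptivity for Regularized Kernel Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
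\maketitle

\begin{abstract}
M\"ucke showed that in reproducing kernel Hilbert space (RKHS) regression a single estimator, chosen by Lepskii's principle, is minimax up to $\log\log n$ factors in a whole scale of norms between $L^2(\nu)$ and the RKHS. We determine how far this \emph{one-for-all} property extends. It holds for every interpolation norm. Over \emph{all} norms between the two endpoints, every estimator loses a power of $n$, and we find the exact order of the loss. It is $(n\ell^{2p})^{1/(8p+2)}$, where $p$ is the effective smoothness, $\ell=1$ if the smoothness is known, $\ell=\log\log n$ for adaptation in probability, and $\ell=\log n$ for adaptation in mean. For this family of norms, therefore, an iterated logarithm is unavoidable, and the two notions of adaptivity discussed by M\"ucke are incompatible. The bounds are attained by a centered balancing rule. For eigenvalue decay of order $b>4/3$ it can be run with ordinary spectral cut-off, without knowledge of the marginal.
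\end{abstract}

\section{Introduction and Motivation}

We consider regression with random design,
\[ Y_i=f(X_i)+\sigma\xi_i,\qquad i=1,\dots,n, \]
where the $X_i$ are i.i.d.\ with law $\nu$ and the $\xi_i$ are independent standard normal variables, independent of the design. The noise level is known, and we rescale to $\sigma=1$. The target $f$ belongs to a separable RKHS $\h$ whose kernel is measurable and satisfies $K(x,x)\le1$. We write $\norm{\cdot}_\nu$ for the norm of $L^2(\nu)$ and $\norm{\cdot}_\x$ for its empirical version. With $K_x=K(x,\cdot)$, let
\[ B=\E[K_X\otimes K_X],\qquad B_\x=\frac1n\sum_{i=1}^nK_{X_i}\otimes K_{X_i}. \]
Passing to $(\ker B)^\perp$, we take $B$ to be injective. Its eigenvalues are $\mu_1\ge\mu_2\ge\dots$, and its eigenfunctions $\varphi_j$ are normalized in $L^2(\nu)$. We work in the regular case of \cite{BM,Muc}:
\[ \alpha j^{-b}\le\mu_j\le\beta j^{-b},\qquad f\in\Omega_r=\{B^rh:\norm h_\h\le R\},\qquad b>1,\ r>0 . \]
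Put
\[ p=b\left(r+\tfrac12\right),\qquad m_n=n^{1/(2p+1)},\qquad \delta_n=m_n^{-p}=\sqrt{m_n/n}. \]
The minimax rate is $\delta_n$ in $L^2(\nu)$ and $m_n^{-br}$ in $\h$. Both are reached by keeping about $m_n$ frequencies.

M\"ucke \cite[Theorem 3.11, Corollary 4.1]{Muc} proved that one data-driven regularization parameter attains the minimax rate, up to powers of $\log\log n$, in all the norms $\norm{B^s\cdot}_\h$, $0\le s\le\frac12$. Within this scale the statistician needs to know neither $r$ nor the norm in which the error will be measured. We ask what happens for the full family
\[ \NN=\{N\text{ a norm on }\h:\ \norm h_\nu\le N(h)\le\norm h_\h\text{ for all }h\in\h\}. \]

An informal computation indicates the answer. Suppose that we keep $d\ge m_n$ frequencies. If $N$ magnifies one direction just beyond the cut-off, an estimator that knows $N$ recovers this coefficient with error $n^{-1/2}$, whereas we may miss a signal of size $d^{-p}$. We lose the factor $\sqrt n\,d^{-p}$. If $N$ magnifies all frequencies between $d/2$ and $d$, the informed estimator discards them at the cost $d^{-p}$, whereas we carry noise of size $\sqrt{d/n}$. We lose the factor $d^{p+1/2}/\sqrt n$. The two losses agree at $d=n^{2/(4p+1)}$, which is the dimension used in minimax \emph{testing}. Accordingly, for $1\le\ell\le\log n$ we set
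\begin{equation}\label{eq:rates}
d_{n,r}(\ell)=\Big(\frac{n^2}{\ell}\Big)^{\frac1{4p+1}},\qquad
\psi_{n,r}(\ell)=(n\ell^{2p})^{\frac1{8p+2}}=\sqrt n\,d_{n,r}(\ell)^{-p}=\big(\ell\,d_{n,r}(\ell)\big)^{1/4}.
\end{equation}

\noindent{\bf Contribution:} Call the \emph{price} of an estimator the largest ratio, over $N\in\NN$, of its worst-case error in $N$ to the minimax risk for $N$. We prove the following.
\begin{enumerate}
\item The one-for-all property extends to all interpolation norms, Hilbertian or not.
\item Over $\NN$ the smallest price is of order $\psi_{n,r}(1)=n^{1/(8p+2)}$ when $r$ is known. This holds for every kernel and marginal in the regular case.
\item When $r$ is unknown, the optimal price is $\psi_{n,r}(\log\log n)$ in probability and $\psi_{n,r}(\log n)$ in mean. No estimator achieves both.
\item An estimator that is rate optimal in $L^2(\nu)$ has a price of order at least $n^{1/(4p+2)}$. We find the whole trade-off between this value and the optimal one.
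\end{enumerate}

Section \ref{sec:risk} gives a lower bound on the minimax risk in an arbitrary norm and treats interpolation norms. Section \ref{sec:price} contains the main results, Section \ref{sec:ex} two examples, and Section \ref{sec:disc} the comparison with earlier work. All proofs are in the Appendix.

Unless stated otherwise, $c,C>0$ depend only on $(b,\alpha,\beta,r,R)$, and statements hold for $n$ above a threshold depending on the same quantities. In particular, neither depends on $N$ or $f$.

\section{Minimax Risk in an Arbitrary Norm}\label{sec:risk}

Our benchmark is
\[ \RR_{n,r}(N)=\inf_{\hat f}\sup_{f\in\Omega_r}\big(\E_fN(\hat f-f)^2\big)^{1/2}, \]
where the infimum runs over all $\h$-valued estimators. These may use $N$, $r$ and $\nu$. For general $N$ we have no formula for $\RR_{n,r}(N)$. The next result lets us compare errors with it nevertheless. Define the bounded operator $W=(B^r\vee\delta_n)^{-1}$ by spectral calculus. For a random element $g$ of $\h$ put $\varsigma(g)^2=\sup_{\norm u_\nu\le1}\E\ip{g,u}_\nu^2$.

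\begin{prop}\label{prop:bench}
Let $N\in\NN$. Then $\RR_{n,r}(N)\ge c\delta_n$, and every centered Gaussian element $g$ of $\h$ satisfies
\begin{equation}\label{eq:gauss}
\big(\E N(g)^2\big)^{1/2}\le C\,\RR_{n,r}(N)\Big(\big(\E\norm{Wg}_\h^2\big)^{1/2}+\sqrt n\,\varsigma(g)\Big).
\end{equation}
In particular, for every $h\in\h$,
\begin{equation}\label{eq:det}
N(h)\le C\,\RR_{n,r}(N)\big(\norm{Wh}_\h+\sqrt n\,\norm h_\nu\big).
\end{equation}
\end{prop}

We call $N\in\NN$ an (exact) \emph{interpolation norm} if every linear map on $\h$ that is a contraction for both $\norm\cdot_\nu$ and $\norm\cdot_\h$ is a contraction for $N$. The norms $\norm{B^s\cdot}_\h$, $0\le s\le\frac12$, are examples.

\begin{cor}\label{cor:interp}
For every interpolation norm $N$ and every $h\in\h$,
\[ \frac{N(h)}{\RR_{n,r}(N)}\le C\max\Big(\frac{\norm h_\h}{m_n^{-br}},\frac{\norm h_\nu}{\delta_n}\Big). \]
\end{cor}

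An estimator that is rate optimal at the two endpoints is therefore rate optimal in all interpolation norms at once. Up to its $\log\log n$ factors, this applies to the estimator of \cite{Muc}.

\section{The Price of One for All}\label{sec:price}

We measure the price in two ways. They correspond to the adaptivity in mean of \cite[Section 5]{Muc} and to the adaptivity in probability of \cite[Definition 3.1]{Muc}.

\begin{defi}
For an estimator $\hat f$ and $t>0$ let
\begin{align*}
\Pi_{n,r}(\hat f)&=\sup_{N\in\NN}\ \sup_{f\in\Omega_r}\ \frac{(\E_fN(\hat f-f)^2)^{1/2}}{\RR_{n,r}(N)},\\
\QQ_{n,r}(\hat f,t)&=\sup_{N\in\NN}\ \sup_{f\in\Omega_r}\ \PP_f\big(N(\hat f-f)\ge t\,\RR_{n,r}(N)\big).
\end{align*}
\end{defi}

In both cases the norm is fixed before the data are drawn. By Markov's inequality, $\QQ_{n,r}(\hat f,t)\ge\frac14$ implies $\Pi_{n,r}(\hat f)\ge t/2$.

Our estimators are least squares fits on nested spaces $V_1\subset V_2\subset\dots$ of one of two kinds.

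\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}
\item[\rm(P)] $V_d$ is spanned by $\varphi_1,\dots,\varphi_d$.
\item[\rm(E)] $V_d$ is spanned by the $d$ leading eigenvectors of $B_\x$, with ties broken measurably, and
\begin{equation}\label{eq:cond} 2r(1-2r)<1-1/b. \end{equation}
\end{enumerate}
\end{assumption}

Case (P) uses $\nu$ and covers all $(r,b)$. Case (E) is spectral cut-off and does not use $\nu$. Condition \eqref{eq:cond} holds for all $r>0$ if $b>4/3$, and for all $b>1$ if $r\ge\frac12$.

Call $d$ \emph{admissible} if $\norm w_\h^2\le n\norm w_\x^2$ for all $w\in V_d$. This can be checked from the design, and it forces $d\le n$. Let $\hat f^d$ be the least squares estimator in $V_d$ if $d$ is admissible, and $\hat f^d=0$ otherwise.

The usual balancing principle compares the distance between two estimators with a multiple of their stochastic error. We subtract the mean of the squared stochastic error and compare the remainder with its fluctuation. This detects much weaker signals.

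\begin{defi}[Centered balancing]\label{def:rule}
For an admissible power of two $d\ge2$ let
\[ T_d=n\norm{\hat f^d-\hat f^{d/2}}_\x^2-d/2 . \]
Let $\hat d(\ell)$ be the largest such $d$ with $T_d>6\sqrt{\ell d}$, and $\hat d(\ell)=1$ if there is none.
\end{defi}

The rule uses none of $r,R,b,\alpha,\beta$, no confidence level and no data splitting.

\subsection{Main Results}

We begin with the lower bounds. They hold for all $r>0$ and $b>1$, apply to estimators that know $\nu$, and remain true if $\NN$ is restricted to Hilbert norms.

\begin{theo}\label{th:known}
Every estimator $\hat f$ satisfies $\QQ_{n,r}\big(\hat f,c\,\psi_{n,r}(1)\big)\ge\frac14$.
\end{theo}

Now let the smoothness be unknown. We only assume that the estimator gets the power of $n$ right at a single value $r'$.

\begin{theo}\label{th:unknown}
Let $r'>0$, let $t_n=n^{o(1)}\psi_{n,r'}(1)$, and let $(\hat f_n)$ be a sequence of estimators.
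\begin{enumerate}
\item Suppose that $\QQ_{n,r'}(\hat f_n,t_n)\le\frac14$ for all large $n$. For every compact interval $J\subset(0,r')$ there are $c_J>0$ and sets $E_n$ of Lebesgue measure $O((\log n)^{-1/2})$ such that, for all large $n$,
\[ \QQ_{n,r}\big(\hat f_n,c_J\,\psi_{n,r}(\log\log n)\big)\ge\tfrac14\qquad\text{for all }r\in J\setminus E_n . \]
\item Suppose that $\Pi_{n,r'}(\hat f_n)\le t_n$ for all large $n$. For every $r\in(0,r')$ there is $c_{r,r'}>0$ such that, for all large $n$,
\[ \QQ_{n,r}\big(\hat f_n,c_{r,r'}\,\psi_{n,r}(\log n)\big)\ge\tfrac14 . \]
\end{enumerate}
\end{theo}

By Fatou's lemma, for almost every $r\in J$ the conclusion of part 1 holds for infinitely many $n$. Part 1 also covers rules that depend on a confidence level, as in \cite{Muc}, since it can be applied at each fixed level.

\subsection{Centered Balancing Attains the Bounds}

\begin{theo}\label{th:upper}
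Let Assumption \ref{ass} hold.
\begin{enumerate}
\item For $d=\lceil d_{n,r}(1)\rceil$ we have $\Pi_{n,r}(\hat f^d)\le C\psi_{n,r}(1)$.
\item For all $t>0$,
\[ \QQ_{n,r}\big(\hat f^{\hat d(\log\log n)},\,t\,\psi_{n,r}(\log\log n)\big)\le Ct^{-2}+C(\log n)^{-7}. \]
\item We have $\Pi_{n,r}\big(\hat f^{\hat d(\log n)}\big)\le C\psi_{n,r}(\log n)$.
\end{enumerate}
\end{theo}

Thus all three lower bounds are sharp, including the powers of the logarithms. Note that Theorem \ref{th:unknown}(2) has a hypothesis in mean and a conclusion in probability. An estimator with the optimal adaptive price in probability at $r$ must therefore, at every $r'>r$, exceed the optimal price in mean by a power of $n$ along a subsequence.

\section{Specific Examples}\label{sec:ex}

{\bf (1) A function and its derivative}

Let $K(x,t)=x\wedge t-xt$ and let $\nu$ be uniform on $[0,1]$. Then $\h=H_0^1$ and $b=2$, and $\NN$ consists of the norms between $\norm h_{L^2}$ and $\norm{h'}_{L^2}$. Take $r=\frac12$, so that $f$ has two derivatives and $p=2$. The three prices are
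\[ n^{1/18},\qquad n^{1/18}(\log\log n)^{2/9},\qquad n^{1/18}(\log n)^{2/9}. \]
For known $r$ the optimal estimator keeps $n^{2/9}$ frequencies in place of the usual $n^{1/5}$.

\medskip
\noindent{\bf (2) Estimators tuned for prediction}

A low price requires undersmoothing, and so a loss in $L^2(\nu)$. The exchange rate is as follows.

\begin{cor}\label{cor:trade}
Let $1\le a\le(d_{n,r}(1)/m_n)^{1/2}$. If $\sup_{f\in\Omega_r}\PP_f(\norm{\hat f-f}_\nu>a\delta_n)\le\frac14$, then
\[ \QQ_{n,r}\big(\hat f,\,c\,a^{-2p}n^{1/(4p+2)}\big)\ge\tfrac14 . \]
Conversely, under Assumption \ref{ass} the estimator $\hat f^d$ with $d=\lceil a^2m_n\rceil$ satisfies
\[ \sup_{f\in\Omega_r}\E_f\norm{\hat f^d-f}_\nu^2\le Ca^2\delta_n^2,\qquad \Pi_{n,r}(\hat f^d)\le Ca^{-2p}n^{1/(4p+2)}. \]
\end{cor}

The balancing rules of \cite{Muc,BMM}, at a fixed confidence level and with sufficient qualification, satisfy the hypothesis with $a$ of the order of a power of $\log\log n$. Their price is therefore at least $n^{1/(4p+2)}$ up to such a power. In Example (1) this is $n^{1/10}$, against the optimal $n^{1/18}$.

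\section{Discussion}\label{sec:disc}

\begin{enumerate}
\item Positive results on optimality in several norms include Efromovich \cite{Efr} for derivatives, Lepski \cite{Lep16} in an abstract setting, and Li and Werner \cite{LW} for inverse problems. For kernel methods, Blanchard, Math\'e and M\"ucke \cite{BMM} extended \cite{Muc} to a data-driven grid and more general source conditions, again in the scale $\norm{B^s\cdot}_\h$. Corollary \ref{cor:interp} and Theorem \ref{th:known} show that the kernel results rest on the interpolation property. It is not enough that a norm lies between the endpoints.

\item The closest negative results that we know are the following. Bickel and Ritov \cite{BR} showed that a rate optimal estimator cannot be efficient when plugged into a very large set of linear functionals. Corollary \ref{cor:trade} is a quantitative relative of this, and undersmoothing for plug-in purposes is classical \cite{GM}. Cai, Low and Zhao \cite{CLZ} studied adaptation to the loss for the global and the pointwise risks over a fixed Besov class, where a logarithmic factor reconciles the two. Lemma \ref{lem:key} below is a bias--variance inequality in the spirit of Derumigny and Schmidt-Hieber \cite{DS}. The present results add the exact polynomial price over all intermediate norms, each compared with its own minimax risk, and the exact further cost of unknown smoothness.

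\item Several tools are borrowed. The quantity $\psi_{n,r}(\ell)/\sqrt n$ is Ingster's testing rate for $\ell=1$ (see \cite{IS}) and Spokoiny's adaptive testing rate for $\ell=\log\log n$ \cite{Spo}. For $\ell=\log n$ its square is the adaptive rate of Efromovich and Low for a quadratic functional in the irregular case \cite{EL}. The blockwise $\chi^2$ statistics, the mixture over dyadic scales and the change of measure come from this literature and from \cite{Lep90}. The use of Gaussian priors on ellipsoids goes back to Pinsker \cite{Pin}; see \cite{JN} for non-Euclidean losses. The rank-one argument for Corollary \ref{cor:interp} is standard in interpolation theory.

\item Our lower bounds concern $\NN$. They do not show that $\log\log n$ is needed in the scale $\norm{B^s\cdot}_\h$. They carry over to any Bernstein noise class of \cite{Muc} that contains the Gaussian law, since Lemma \ref{lem:norms} uses only conditional variances. Our upper bounds use Gaussian noise of known variance. When \eqref{eq:cond} fails, which requires $b\le4/3$ and $r<\frac12$, they also use $\nu$. We do not know the exact price for an unknown marginal in that range.
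\end{enumerate}

\appendix

\section{Proofs of Section \ref{sec:risk}}

Throughout the Appendix, $P_k$ is the projection onto the span of $\varphi_1,\dots,\varphi_k$. It is orthogonal in both $\h$ and $L^2(\nu)$. We write $\RR(N)=\RR_{n,r}(N)$, and put $\tau=(\log n)^4/n$ and $\omega=1/\log n$. Let $\EE_0$ be the event that
\begin{equation}\label{eq:E0}
\big|\norm h_\x^2-\norm h_\nu^2\big|\le\omega\big(\norm h_\nu^2+\tau\norm h_\h^2\big)\qquad\text{for all }h\in\h .
\end{equation}
By Lemma \ref{lem:E0}, $\PP(\EE_0)\ge1-n^{-8}$. On $\EE_0$,
\begin{equation}\label{eq:order}
B_\x\preceq2B+\tau,\qquad B\preceq2B_\x+\tau .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:bench}]
We use two facts on centered Gaussian vectors $g,g'$ in a finite dimensional normed space.
\begin{enumerate}
\item If $\operatorname{Cov}(g')\succeq\operatorname{Cov}(g)$, then $\PP(N(g'+h)<t)\le\PP(N(g)<t)$ for all $h$ and $t$ \cite{And}.
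\item If $M$ is the median of $N(g)$, then $\E N(g)^2\le CM^2$ with an absolute constant \cite[Section 3.1]{LT}.
\end{enumerate}

\emph{Step 1.} Let $g$ take values in the span of finitely many $\varphi_j$, with covariance operator $\Gamma$ on $\h$, and assume
\[ \E\norm{B^{-r}g}_\h^2\le1,\qquad n\,\varsigma(g)^2=n\norm{\Gamma^{1/2}B\Gamma^{1/2}}\le1 . \]
We claim that $\E N(g)^2\le C\RR(N)^2$. Splitting the spectrum of $B$ at $n^{-1/2}$ gives $\norm{\Gamma^{1/2}}\le n^{-1/4}+n^{-r/2}$. By \eqref{eq:order}, on $\EE_0$ we therefore have
\[ n\norm{\Gamma^{1/2}B_\x\Gamma^{1/2}}\le2+n\tau\norm\Gamma\le3 . \]
Take the prior $f=tg$ with $t=\min(1,R/4)$. Then $\PP(f\notin\Omega_r)\le\frac1{16}$. The posterior is Gaussian, and on $\EE_0$ its covariance is
\[ t^2\,\Gamma^{1/2}\big(I+t^2n\,\Gamma^{1/2}B_\x\Gamma^{1/2}\big)^{-1}\Gamma^{1/2}\succeq t^2\,\Gamma/4 . \]
By fact 1, every estimator satisfies
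\[ \PP\big(N(\hat f-f)\ge tM/2,\ f\in\Omega_r\big)\ge\tfrac12\PP(\EE_0)-\tfrac1{16}\ge\tfrac14 . \]
Hence $\RR(N)\ge tM/4$, and fact 2 gives the claim.

\emph{Step 2.} Let $\zeta_j$ be independent standard normal variables. Since $\sum_{j\le m_n}\mu_j^{-2r-1}\le Cm_n^{2p+1}=Cn$, Step 1 applies to
\[ g_0=c\,n^{-1/2}\sum_{j\le m_n}\zeta_j\varphi_j \]
for a small constant $c$. As $N\ge\norm\cdot_\nu$, this gives $\RR(N)\ge c\delta_n$.

\emph{Step 3.} For general $g$, let $k$ be the number of $j$ with $\mu_j^r\ge\delta_n$. Then $\norm{B^{-r}P_kg}_\h\le\norm{Wg}_\h$ and $\varsigma(P_kg)\le\varsigma(g)$. By Step 1 and homogeneity, $(\E N(P_kg)^2)^{1/2}$ is bounded by the right side of \eqref{eq:gauss}. For the remaining part, Step 2 gives
\[ N((I-P_k)g)\le\norm{(I-P_k)g}_\h\le\delta_n\norm{Wg}_\h\le C\RR(N)\norm{Wg}_\h . \]
This proves \eqref{eq:gauss}. The choice $g=\zeta_1h$ gives \eqref{eq:det}.
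\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:interp}]
Let $k=\lfloor m_n\rfloor$ and $0\ne u\in P_k\h$. The map $w\mapsto\ip{w,u}_\h\,h/\norm u_\h$ has norm $\norm h_\h$ on $\h$. Since $|\ip{w,u}_\h|\le\mu_k^{-1/2}\norm w_\nu\norm u_\h$, its norm with respect to $\norm\cdot_\nu$ is at most $\mu_k^{-1/2}\norm h_\nu$. It sends $u$ to $\norm u_\h h$, so
\[ \norm u_\h\,N(h)\le\max\big(\norm h_\h,\mu_k^{-1/2}\norm h_\nu\big)\,N(u). \]
Insert $u=g_0$ and take second moments. The result follows from $\E\norm{g_0}_\h^2\ge cm_n^{b+1}/n=cm_n^{-2br}$, from $\E N(g_0)^2\le C\RR(N)^2$ and from $\mu_k^{1/2}m_n^{-br}\ge c\delta_n$.
\end{proof}

\section{Proofs of Sections \ref{sec:price} and \ref{sec:ex}}

Put $d^+=\lfloor n^{2/(4p+1)}\log n\rfloor$. Since $4p+1>2b$, we have $\mu_{d^+}\ge\tau$.

\subsection{Lower bounds}

Let $k\ge1$, and let $u\in\h$ satisfy $\norm u_\nu=1$ and $P_ku=0$. Define the Hilbert norms
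\begin{align*}
N_k(h)^2&=\norm h_\nu^2+(\mu_{k+1}^{-1}-1)\norm{(I-P_k)h}_\nu^2,\\
N_{k,u}(h)^2&=\norm h_\nu^2+(\mu_{k+1}^{-1}-1)\ip{h,u}_\nu^2 .
\end{align*}
Since $\mu_1\le1$, we have $\norm\cdot_\nu\le N_{k,u}\le N_k\le\norm\cdot_\h$. The lower bounds use only these norms.

\begin{lem}\label{lem:norms}
For $m_n\le k\le d^+$ and all $h\in\h$,
\[ \frac{N_k(h)}{\RR(N_k)}\ge c\,k^p\norm{(I-P_k)h}_\nu,\qquad \frac{N_{k,u}(h)}{\RR(N_{k,u})}\ge c\sqrt n\,|\ip{h,u}_\nu| . \]
The constant and the threshold for $n$ are uniform for $r$ in compact subsets of $(0,\infty)$.
\end{lem}

\begin{proof}
For $\norm v_\nu=1$, the statistic $\hat\theta(v)=n^{-1}\sum_iY_iv(X_i)$ is unbiased for $\ip{f,v}_\nu$. Its variance is at most $(1+R^2)/n$, because $\norm f_\infty\le R$. Also $\norm{(I-P_k)f}_\nu\le Ck^{-p}$ on $\Omega_r$, for every $k\ge1$. The estimators $\tilde f=\sum_{j\le m_n}\hat\theta(\varphi_j)\varphi_j$ and $\tilde f+\hat\theta(u)u$ therefore give
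\[ \RR(N_k)^2\le C(\delta_n^2+k^{b-2p}),\qquad \RR(N_{k,u})^2\le C(\delta_n^2+k^b/n). \]
In the second bound, $\delta_n^2=m_n/n\le k^b/n$. In the first, $\delta_n^2\le k^{b-2p}$ for $k\le d^+$, because
\[ \frac{2(2p-b)}{4p+1}<1-\frac3{4p+1}<\frac{2p}{2p+1}. \]
Finally, $N_k(h)\ge ck^{b/2}\norm{(I-P_k)h}_\nu$ and $N_{k,u}(h)\ge ck^{b/2}|\ip{h,u}_\nu|$.
\end{proof}

For $\varrho>0$, let $\mathbf P_{d,\varrho}$ be the joint law of $f$ and the data under the prior
\[ f=n^{-1/2}\sum_{j=d+1}^{2d}\theta_j\varphi_j,\qquad \theta\sim\mathcal N(0,\gamma I_d),\qquad \gamma=\varrho^2/d . \]
Put $c_1=2^{-p-1}\alpha^{r+1/2}R$. If $\varrho\le c_1\sqrt n\,d^{-p}$, then $|\theta|\le2\varrho$ implies $f\in\Omega_r$. For an estimator $\hat f$ let
\[ Z_d=\sqrt n\,\norm{(P_{2d}-P_d)\hat f}_\nu . \]
The next lemma says that an estimator which suppresses the noise in a block is biased along the signal.

\begin{lem}\label{lem:key}
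Let $m_n\le d\le d^+$ and $1\le\varrho\le c_1\sqrt n\,d^{-p}$. Then, with the same uniformity in $r$,
\begin{equation}\label{eq:key}
\QQ_{n,r}(\hat f,c\varrho)\ge\mathbf P_{d,\varrho}\big(Z_d\le\sqrt d/64\big)-\tfrac1{16}.
\end{equation}
In particular, $\QQ_{n,r}(\hat f,c\varrho)\ge\frac12$ if $\varrho\le\sqrt d/256$ and
\begin{equation}\label{eq:small}
\inf_{f\in\Omega_r}\PP_f\Big(\sqrt n\,\norm{(I-P_d)(\hat f-f)}_\nu\le\sqrt d/128\Big)\ge\tfrac34 .
\end{equation}
\end{lem}

\begin{proof}
Let $G$ be the empirical Gram matrix of $\varphi_{d+1},\dots,\varphi_{2d}$, so that $\E\Tr G=d$. The posterior covariance of $\theta$ is $\gamma(I+\gamma G)^{-1}\preceq\gamma I$. The posterior mean $\bar\theta$ satisfies
\[ \E|\bar\theta|^2=\E\Tr\big[\gamma I-\gamma(I+\gamma G)^{-1}\big]\le\gamma^2d . \]
Every data-dependent unit vector $e$ thus has $\E\ip{e,\theta}^2\le\gamma^2d+\gamma\le2\varrho^4/d$.

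Let $\hat\theta$ be the coefficient vector of $\sqrt n(P_{2d}-P_d)\hat f$, and write $\hat\theta=Z_de$. By the inequalities of Markov and Chebyshev, for $d\ge128$ each of the events
\[ |\ip{e,\theta}|\le8\varrho^2/\sqrt d,\qquad\qquad \varrho/2\le|\theta|\le2\varrho \]
has probability at least $\frac{31}{32}$. Suppose that both hold and that $Z_d\le\sqrt d/64$. Then $f\in\Omega_r$ and $|\ip{\hat\theta,\theta}|\le\varrho^2/8$. With $u=f/\norm f_\nu$ we get
\[ \sqrt n\,|\ip{\hat f-f,u}_\nu|\ge|\theta|-\frac{|\ip{\hat\theta,\theta}|}{|\theta|}\ge\frac\varrho4 . \]
By Lemma \ref{lem:norms}, $N_{d,u}(\hat f-f)\ge c\varrho\,\RR(N_{d,u})$. Conditionally on $f\in\Omega_r$ the norm $N_{d,u}$ is fixed, so this has probability at most $\QQ_{n,r}(\hat f,c\varrho)$. This proves \eqref{eq:key}.

For the last claim, $|\theta|\le2\varrho$ and the event in \eqref{eq:small} together imply $Z_d\le\sqrt d/64$. The right side of \eqref{eq:key} is then at least $\frac34\cdot\frac{31}{32}-\frac1{16}>\frac12$.
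\end{proof}

\begin{proof}[Proof of Theorem \ref{th:known}]
Let $\psi=\psi_{n,r}(1)$, $d=\lceil d_{n,r}(1)\rceil$ and $\varrho=c_1\sqrt n\,d^{-p}\asymp\psi$. Since $\sqrt d\ge\psi^2\to\infty$, we have $1\le\varrho\le\sqrt d/256$. Suppose that $\QQ_{n,r}(\hat f,\eps\psi)<\frac14$. By Lemma \ref{lem:norms} for $N_d$, for each $f\in\Omega_r$ we have with probability at least $\frac34$
\[ \sqrt n\,\norm{(I-P_d)(\hat f-f)}_\nu\le C\eps\psi\sqrt n\,d^{-p}\le C\eps\sqrt d . \]
For small $\eps$ this is \eqref{eq:small}, so $\QQ_{n,r}(\hat f,c\varrho)\ge\frac12$. This is a contradiction once $\eps$ is also so small that $\eps\psi\le c\varrho$.
\end{proof}

For the adaptive bounds fix $0<\eps\le1$ and put $\varrho_d=(\eps\ell d)^{1/4}$. By \eqref{eq:rates},
\begin{equation}\label{eq:rho}
(\eps/2)^{1/4}\psi_{n,r}(\ell)\le\varrho_d\le\eps^{1/4}\sqrt n\,d^{-p}\qquad\text{if }\ \tfrac12d_{n,r}(\ell)\le d\le d_{n,r}(\ell).
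\end{equation}
Let $L_d$ be the density of the data under $\mathbf P_{d,\varrho_d}$ with respect to $\PP_0$.

\begin{lem}\label{lem:chi}
Let $8\ell\le d\le d'$ and $\mu_{2d'}\ge\tau$. On $\EE_0$ we have $\E_0[L_d^2\mid\x]\le e^{2\eps\ell}$. If $2d\le d'$, then also $\E_0[L_dL_{d'}\mid\x]\le e^{4/\log n}$.
\end{lem}

\begin{proof}
By \eqref{eq:E0}, the empirical Gram matrix of $\varphi_1,\dots,\varphi_{2d'}$ is within $2\omega$ of the identity in operator norm. Let $G$ be its submatrix with rows in $(d,2d]$ and columns in $(d',2d']$. Then $\norm G^2\le2$ if $d=d'$, and $\norm G\le2\omega$ if $2d\le d'$.

The two prior variances satisfy $\gamma\gamma'=\eps\ell/\sqrt{dd'}$, so $\gamma\gamma'\norm G^2\le\frac14$. For independent draws $\theta,\theta'$ from the two priors,
\[ \E_0[L_dL_{d'}\mid\x]=\E\, e^{\theta^{\top}G\theta'}=\det(I-\gamma\gamma'GG^{\top})^{-1/2}\le e^{\gamma\gamma'd\norm G^2}\le e^{\eps\ell\norm G^2}. \]
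Both claims follow, since $\ell\le\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unknown}]
Let $k=\lceil d_{n,r'}(1)\rceil$ and $Z=\sqrt n\,\norm{(I-P_k)\hat f_n}_\nu$. Then $Z_d\le Z$ for $d\ge k$. Lemma \ref{lem:norms} at $r'$ gives
\begin{equation}\label{eq:null}
Z\le\frac{z_n}{t_n}\,\frac{N_k(\hat f_n)}{\RR_{n,r'}(N_k)},\qquad\text{where }z_n=Ct_n\psi_{n,r'}(1)=n^{o(1)}\sqrt k .
\end{equation}
We use the hypotheses only at $f=0$ and for the norm $N_k$.

\emph{Part 1.} Let $\ell=\log\log n$ and $\eps=\min(\frac18,\inf_{r\in J}c_1^4)$. By \eqref{eq:null}, the event $H=\{Z\le z_n\}$ has $\PP_0(H)\ge\frac34$. For $r\in J$ let $d(r)$ be the power of two in $(\frac12d_{n,r}(\ell),d_{n,r}(\ell)]$. Uniformly on $J$, the ratio $d(r)/k$ exceeds a positive power of $n$. Hence $H$ implies $Z_{d(r)}\le\sqrt{d(r)}/64$ for large $n$.

Let $S$ be the set of those values $d=d(r)$, $r\in J$, for which $\mathbf P_{d,\varrho_d}(H)<\frac12$. Suppose that $|S|\ge\sqrt{\log n}$, and put $\bar L=|S|^{-1}\sum_{d\in S}L_d$. By Lemma \ref{lem:chi}, on $\EE_0$,
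\[ \E_0[(\bar L-1)^2\mid\x]\le(\log n)^{1/4-1/2}+e^{4/\log n}-1=o(1). \]
The design has the same law under all these measures. The mixture is thus within $o(1)$ of $\PP_0$ in total variation, and it gives $H$ probability at least $\frac34-o(1)$. This contradicts the definition of $S$. So $|S|<\sqrt{\log n}$ for large $n$.

Let $E_n=\{r\in J:d(r)\in S\}$. On $J$, the derivative of $r\mapsto\log d_{n,r}(\ell)$ is at most $-c\log n$. Each value of $d(r)$ is therefore taken on an interval of length $O(1/\log n)$, and $E_n$ has measure $O((\log n)^{-1/2})$. For $r\in J\setminus E_n$, \eqref{eq:key} and \eqref{eq:rho} give
\[ \QQ_{n,r}\big(\hat f_n,c_J\psi_{n,r}(\ell)\big)\ge\tfrac12-\tfrac1{16}. \]

\emph{Part 2.} Let $\ell=\log n$ and $d=\lfloor d_{n,r}(\ell)\rfloor$. By \eqref{eq:null}, $\E_0Z^2\le n^{o(1)}k$. So there is $\kappa>0$, depending only on $r,r',b$, with $\PP_0(Z_d>\sqrt d/64)\le n^{-\kappa}$ for large $n$. Take $\eps=\min(1,c_1^4,\kappa/4)$. The Cauchy--Schwarz inequality and Lemma \ref{lem:chi} give
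\[ \mathbf P_{d,\varrho_d}\big(Z_d>\sqrt d/64\big)\le\PP(\EE_0^c)+\big(n^{2\eps}n^{-\kappa}\big)^{1/2}\longrightarrow0 . \]
Now apply \eqref{eq:key} and \eqref{eq:rho}.
\end{proof}

\subsection{Upper bounds}

From here on Assumption \ref{ass} is in force. For admissible $d$, let $f_d$ be the projection of $f$ onto $V_d$ with respect to $\ip{\cdot,\cdot}_\x$. Choose $v_1,v_2,\dots$ so that $v_1,\dots,v_d$ is a $\norm\cdot_\x$-orthonormal basis of $V_d$ for each admissible $d$. In case (E) these are eigenvectors of $B_\x$. Then
\begin{equation}\label{eq:noise}
\hat f^d=f_d+g_d,\qquad g_d=n^{-1/2}\sum_{j\le d}\zeta_jv_j,
\end{equation}
where, given the design, the $\zeta_j$ are independent and standard normal.

\begin{lem}\label{lem:approx}
There is an event $\EE\subset\EE_0$, determined by the design and with $\PP(\EE)\ge1-2n^{-8}$, on which the following holds. Every $d\le d^+$ is admissible, and for all such $d$, all $w\in V_d$ and all $f\in\Omega_r$,
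\begin{gather}
\norm w_\h^2\le2\mu_d^{-1}\norm w_\x^2,\qquad \norm w_\nu\le2\norm w_\x,\label{eq:equiv}\\
\norm{f-f_d}_\h\le Cd^{-br},\qquad \norm{f-f_d}_\x+\norm{f-f_d}_\nu\le C_1d^{-p}.\label{eq:bias}
\end{gather}
\end{lem}

\begin{proof}
Recall that $\mu_d\ge\tau$. By \eqref{eq:E0} and the min-max principle, the $d$-th eigenvalue of $B_\x$ lies in $[\mu_d/2,2\mu_d]$. Also $\norm w_\x^2\ge\frac12\norm w_\nu^2$ on $P_d\h$. This gives the first inequality of \eqref{eq:equiv} in both cases, and with it admissibility. The second follows from \eqref{eq:order}. By \eqref{eq:order} again, it suffices to prove \eqref{eq:bias} for $\norm\cdot_\h$ and $\norm\cdot_\x$.

In case (P), put $h=(I-P_d)f$. Then $\norm h_\h\le Cd^{-br}$, and $\norm h_\x\le Cd^{-p}$ by \eqref{eq:order}. We have $f-f_d=h-h_d$, where $h_d$ is the empirical projection of $h$ onto $V_d$. Both $\norm{h-h_d}_\x$ and $\norm{h_d}_\x$ are at most $\norm h_\x$. Now apply \eqref{eq:equiv} to $h_d$.

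In case (E), $f_d=\hat P_df$, where $\hat P_d$ is the $\h$-orthogonal projection onto $V_d$. Since $\norm{f-f_d}_\x^2\le2\mu_d\norm{f-f_d}_\h^2$, it is enough to show that $\norm{(I-\hat P_d)B^r}\le C\mu_d^r$. For $r\le1$ this follows from
\begin{equation}\label{eq:heinz}
(B+\mu_d)^{2r}\preceq4(B_\x+\mu_d)^{2r}.
\end{equation}

If $r\le\frac12$, then \eqref{eq:heinz} holds on $\EE_0$, by \eqref{eq:order} and the operator monotonicity of $t\mapsto t^{2r}$.

If $\frac12<r\le1$, apply Proposition \ref{prop:conc}(1) to the Hilbert--Schmidt operator $(B+\mu_{d^+})^{-1}K_X\otimes K_X$. Its norm is at most $C(d^+)^b$ and its second moment is at most $C(d^+)^{b+1}$. Both are $O(n^{1-c})$, since $2b+2<4b+1<4p+1$. With probability at least $1-n^{-8}$ we therefore have $\norm{(B+\mu_d)^{-1}(B-B_\x)}\le\frac12$ for $d=d^+$, and hence for all $d\le d^+$. A Neumann series gives $(B+\mu_d)^2\preceq4(B_\x+\mu_d)^2$, and operator monotonicity gives \eqref{eq:heinz}.

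If $r>1$, then $t\mapsto t^r$ is $r$-Lipschitz on $[0,1]$, so $\norm{B^r-B_\x^r}_\HS\le r\norm{B-B_\x}_\HS$. By Proposition \ref{prop:conc}(1), this is at most $Cn^{-1/2}\log n$ with probability at least $1-n^{-8}$. The last quantity is below $\mu_{d^+}^r$, because $2br/(4p+1)<\frac12$. It remains to note that $\norm{(I-\hat P_d)B_\x^r}\le(2\mu_d)^r$.
\end{proof}

Fix $1\le\ell\le\log n$ and write $\psi=\psi_{n,r}(\ell)$. Fix a constant $A\ge2$ with $C_1A^{-p}\le1$, and let $D$ be the power of two in $[Ad_{n,r}(\ell),2Ad_{n,r}(\ell))$. Then $D\le d^+$, and on $\EE$
\begin{equation}\label{eq:D}
n\norm{f-f_D}_\x^2\le\psi^2\le\sqrt{\ell D}\le C\psi^2 .
\end{equation}

In case (E), the empirical eigenvectors have small components at high frequencies of $B$, and a norm in $\NN$ may magnify exactly these. The next lemma controls them. It is the only place where \eqref{eq:cond} is used.

\begin{lem}\label{lem:leak}
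There is a function $\Lambda\ge1$ of the design with $\E\Lambda^2\le C$ such that on $\EE$, for all $w\in V_D$ and $f\in\Omega_r$,
\[ \norm{Ww}_\h\le C\Lambda\sqrt n\,\norm w_\x,\qquad \sum_{j\le D}\norm{Wv_j}_\h^2\le C\Lambda^2n\psi^2,\qquad \norm{W(f-f_D)}_\h\le C\Lambda\psi . \]
\end{lem}

\begin{proof}
Let $\lam=\mu_D/2$, so that $\lam^{r+1/2}\asymp\psi/\sqrt n$. Let $W_2$ and $B_2$ be the products of $W$ and $B$ with the spectral projection of $B$ for $[0,\lam/2)$, and let $W_1=W-W_2$.

We have $\norm{W_1}\le C\lam^{-r}$. By \eqref{eq:equiv}, $\norm{W_1w}_\h\le C\sqrt n\,\psi^{-1}\norm w_\x$ on $V_D$. Since $D\le C\psi^4$, it follows that $\sum_{j\le D}\norm{W_1v_j}_\h^2\le Cn\psi^2$. Moreover, $\norm{W_1(f-f_D)}_\h\le C$ by \eqref{eq:bias}, and $\norm{W_2f}_\h\le R$. All three claims thus follow from
\begin{equation}\label{eq:W2}
\sum_{j\le D}\norm{W_2v_j}_\h^2\le C\Lambda^2n,\qquad \norm{W_2f_D}_\h\le C\Lambda\psi .
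\end{equation}
In case (P), $W_2$ vanishes on $V_D$, and we take $\Lambda=1$.

In case (E), let $F$ be the inverse of $B_\x$ on $V_D$, extended by zero on $V_D^\perp$. Then $\norm F\le1/\lam$. Put $U=W_2(B_\x-B)$. From $\hat P_D=B_\x F$ and $F=\hat P_DF$ we get
\[ W_2\hat P_D=UF+B_2\,(W_2\hat P_D)\,F . \]
Since $\norm{B_2}\norm F\le\frac12$, iteration gives
\[ W_2\hat P_D=\tilde UF,\qquad \tilde U=\sum_{i\ge0}B_2^{\,i}UF^i,\qquad \norm{\tilde U}_\HS\le2\norm U_\HS . \]
Let $r_0=\min(r,\frac12)$. On $\EE_0$, \eqref{eq:heinz} holds with $r_0$ in place of $r$, so $\norm{Ff}_\h\le C\lam^{r_0-1}$. The vectors $Fv_j$ are orthogonal in $\h$ and have norm at most $\lam^{-3/2}$. Therefore
\[ \sum_{j\le D}\norm{W_2v_j}_\h^2\le4\lam^{-3}\norm U_\HS^2,\qquad \norm{W_2f_D}_\h\le C\lam^{r_0-1}\norm U_\HS . \]
This proves \eqref{eq:W2} with
\[ \Lambda=1+\big(n\lam^{3+2r-2r_0}\big)^{-1/2}\norm U_\HS . \]

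It remains to bound $\E\Lambda^2$. We have $\mu^{2r}\vee\delta_n^2\ge\mu^{2r(1-2r_0)}\delta_n^{4r_0}$ for $\mu>0$. Also $\delta_n^2\ge c\lam^{2r+1}$, since $m_n\le D$. Hence
\[ n\,\E\norm U_\HS^2\le\E\norm{W_2K_X}_\h^2=\sum_{\mu_j<\lam/2}\frac{\mu_j}{\mu_j^{2r}\vee\delta_n^2}
\le\delta_n^{-4r_0}\sum_{j>D}\mu_j^{1-2r(1-2r_0)}\le C\lam^{1-1/b-2r-2r_0}. \]
The last series converges by \eqref{eq:cond}. Finally, $n^2\ge cD^{4p+1}\ge c\lam^{-(4r+2+1/b)}$. The right side above is thus at most $Cn^2\lam^{3+2r-2r_0}$, which gives $\E\Lambda^2\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Fix $N\in\NN$ and $f\in\Omega_r$.

\emph{Step 1: a bound for any choice of dimension.} Work on $\EE$. Apply \eqref{eq:det} to $f-f_D$ and to $f_D-f_d\in V_D$. Lemmas \ref{lem:approx} and \ref{lem:leak} give, for all $d\le D$,
\[ N(f_d-f)\le C\Lambda\,\RR(N)\big(\psi+\sqrt n\,\norm{f_D-f_d}_\x\big). \]
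Given the design, $N(g_d)$ is a submartingale in $d$, and $\varsigma(g_D)\le2/\sqrt n$ by \eqref{eq:equiv}. Doob's inequality, \eqref{eq:gauss} and Lemma \ref{lem:leak} give
\[ \E\Big[\max_{d\le D}N(g_d)^2\Bigm|\x\Big]\le4\,\E\big[N(g_D)^2\mid\x\big]\le C\Lambda^2\psi^2\RR(N)^2 . \]
Let $\hat d$ be any random dimension. Let $\mathcal G\subset\EE$ be an event on which $\hat d\le D$ and $\sqrt n\,\norm{f_D-f_{\hat d}}_\x\le z$, with $z$ deterministic. Then \eqref{eq:noise} yields
\begin{equation}\label{eq:good}
\E_f\big[N(\hat f^{\hat d}-f)^2\mathbf 1_{\mathcal G}\big]\le C(\psi^2+z^2)\RR(N)^2 .
\end{equation}
By the definition of admissibility, we always have $\norm{\hat f^{\hat d}}_\h^2\le\sum_iY_i^2$. So $\E_fN(\hat f^{\hat d}-f)^4\le Cn^2$. If $\PP_f(\mathcal G^c)\le n^{-7}$, the Cauchy--Schwarz inequality and $\RR(N)\ge c\delta_n$ give
\begin{equation}\label{eq:bad}
\E_f\big[N(\hat f^{\hat d}-f)^2\mathbf 1_{\mathcal G^c}\big]\le Cn^{-5/2}\le C\RR(N)^2 .
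\end{equation}
Take $\ell=1$, $\mathcal G=\EE$ and a deterministic $d$. Since $\norm{f_D-f_d}_\x\le\norm{f-f_d}_\x\le C_1d^{-p}$, we obtain
\begin{equation}\label{eq:fixed}
\Pi_{n,r}(\hat f^d)\le C\sqrt n\,d^{-p}\qquad\text{for }1\le d\le\lceil d_{n,r}(1)\rceil .
\end{equation}
This contains part 1.

\emph{Step 2: the rule of Definition \ref{def:rule}.} Given the design, $T_d+d/2$ is noncentral $\chi^2$ with $d/2$ degrees of freedom and noncentrality $\Delta_d=n\norm{f_d-f_{d/2}}_\x^2$. Let $\mathcal G$ be the part of $\EE$ on which
\[ |T_d-\Delta_d|\le4\sqrt{\ell d}+8\sqrt{\ell\Delta_d}+16\ell \]
for all admissible powers of two $d\ge2$. By Proposition \ref{prop:conc}(3) with $x=8\ell$,
\[ \PP_f(\mathcal G^c)\le2n^{-8}+2e^{-8\ell}\log_2n . \]

Work on $\mathcal G$. If $d>D$, then $\Delta_d\le n\norm{f-f_D}_\x^2\le\sqrt{\ell d}$ by \eqref{eq:D}. Since $\ell/D\to0$, we get $T_d\le(5+o(1))\sqrt{\ell d}$, uniformly in such $d$. Hence $\hat d(\ell)\le D$.

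If $\hat d(\ell)<d\le D$, then $T_d\le6\sqrt{\ell d}$, and so $\Delta_d\le C(\sqrt{\ell d}+\ell)$. Summing over these powers of two,
\[ n\norm{f_D-f_{\hat d(\ell)}}_\x^2\le C\big(\sqrt{\ell D}+\ell\log n\big)\le C\psi^2 . \]
Thus \eqref{eq:good} holds with $z=C\psi$. For $\ell=\log\log n$, Markov's inequality gives part 2. For $\ell=\log n$, \eqref{eq:bad} applies and gives part 3.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trade}]
Note that $\sqrt n\,\delta_n=\sqrt{m_n}=n^{1/(4p+2)}$. For the lower bound take $d=\lceil A'a^2m_n\rceil$ with a large constant $A'$, and
\[ \varrho=c_1\sqrt n\,d^{-p}\asymp a^{-2p}\sqrt{m_n}. \]
Then $m_n\le d\le d^+$ and $\varrho\ge c\psi_{n,r}(1)\ge1$. If $A'$ is large enough, then $\varrho\le c_1\sqrt{m_n}\le\sqrt d/256$ and $a\sqrt n\,\delta_n\le\sqrt d/128$. So \eqref{eq:small} holds, and Lemma \ref{lem:key} gives the claim.

For the converse, the bound on the price is \eqref{eq:fixed}. On $\EE$, \eqref{eq:noise} and Lemma \ref{lem:approx} give
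\[ \E_f\big[\norm{\hat f^d-f}_\nu^2\mid\x\big]\le C(d/n+d^{-2p})\le Ca^2\delta_n^2 . \]
The complement of $\EE$ contributes $O(n^{-5/2})$ by \eqref{eq:bad}.
\end{proof}

\section{Concentration Inequalities}

\begin{prop}\label{prop:conc}
\begin{enumerate}
\item Let $\eta_1,\dots,\eta_n$ be i.i.d.\ in a separable Hilbert space, with $\norm{\eta_1}\le L$ and $\E\norm{\eta_1}^2\le v^2$. For $0<q<1$, with probability at least $1-q$,
\[ \Big\|\frac1n\sum_i\eta_i-\E\eta_1\Big\|\le2\log(2/q)\Big(\frac{2L}n+\frac v{\sqrt n}\Big). \]
\item Let $M_1,\dots,M_n$ be i.i.d.\ centered symmetric matrices, with $\norm{M_1}\le L$ and $\E M_1^2\preceq V$. For $t\ge\sqrt{\norm V/n}+L/(3n)$,
\[ \PP\Big(\Big\|\frac1n\sum_iM_i\Big\|\ge t\Big)\le8\,\frac{\Tr V}{\norm V}\exp\Big(-\frac{nt^2}{2\norm V+2Lt/3}\Big). \]
\item Let $\chi$ be noncentral $\chi^2$ with $k$ degrees of freedom and noncentrality $\Delta$. For $x>0$,
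\[ \PP\Big(|\chi-k-\Delta|>2\sqrt{(k+2\Delta)x}+2x\Big)\le2e^{-x}. \]
\end{enumerate}
\end{prop}

\begin{proof}
Part 1 is due to Pinelis and Sakhanenko; this form is \cite[Proposition C.1]{Muc}. Part 2 is \cite[Theorem 7.7.1]{Tro}, applied to $\pm M_i$. Part 3 follows from \cite[Lemma 8.1]{Bir}.
\end{proof}

\begin{lem}\label{lem:E0}
The event \eqref{eq:E0} has probability at least $1-n^{-8}$.
\end{lem}

\begin{proof}
Let $M_i=(B+\tau)^{-1/2}(K_{X_i}\otimes K_{X_i}-B)(B+\tau)^{-1/2}$. Then \eqref{eq:E0} says that $\norm{n^{-1}\sum_iM_i}\le\omega$. We have $\norm{M_i}\le1/\tau$ and $\E M_i^2\preceq V=\tau^{-1}B(B+\tau)^{-1}$. Here $\norm V\le1/\tau$ and $\Tr V/\norm V\le2/\tau\le n$. Apply Proposition \ref{prop:conc}(2) to $P_kM_iP_k$ with $t=\omega$, and let $k\to\infty$. Since $n\tau\omega^2=(\log n)^2$, the probability of failure is at most $8n\exp(-(\log n)^2/3)\le n^{-8}$.
\end{proof}

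\begin{thebibliography}{99}
\small
\bibitem{And} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 1955.
\bibitem{BR} P.~J. Bickel and Y.~Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31, 2003.
\bibitem{Bir} L.~Birg\'e. An alternative point of view on Lepski's method. In \emph{State of the Art in Probability and Statistics}, IMS Lecture Notes Monogr. Ser. 36, 2001.
\bibitem{BMM} G.~Blanchard, P.~Math\'e and N.~M\"ucke. Lepskii principle in supervised learning. arXiv:1905.10764, 2019.
\bibitem{BM} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.} 18, 2018.
\bibitem{CLZ} T.~T. Cai, M.~G. Low and L.~H. Zhao. Trade-offs between global and local risks in nonparametric function estimation. \emph{Bernoulli} 13, 2007.
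\bibitem{DS} A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51, 2023.
\bibitem{Efr} S.~Efromovich. Simultaneous sharp estimation of functions and their derivatives. \emph{Ann. Statist.} 26, 1998.
\bibitem{EL} S.~Efromovich and M.~Low. On optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.} 24, 1996.
\bibitem{GM} L.~Goldstein and K.~Messer. Optimal plug-in estimators for nonparametric functional estimation. \emph{Ann. Statist.} 20, 1992.
\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{JN} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery from indirect observations. \emph{Math. Stat. Learn.} 1, 2018.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Lep90} O.~V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.
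\bibitem{Lep16} O.~V. Lepski. Some new ideas in nonparametric estimation. arXiv:1603.03934, 2016.
\bibitem{LW} H.~Li and F.~Werner. Empirical risk minimization as parameter choice rule for general linear regularization methods. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56, 2020.
\bibitem{Muc} N.~M\"ucke. Adaptivity for regularized kernel methods by Lepskii's principle. arXiv:1804.05433, 2018.
\bibitem{Pin} M.~S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 1980.
\bibitem{Spo} V.~G. Spokoiny. Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 1996.
\bibitem{Tro} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\end{thebibliography}

\end{document}
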